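# A Short Proof of the Noise-Induced Scaling Limits of Distributed Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider second-order consensus networks on toric lattices under distributed integral control with noisy velocity measurements. Tegling and Sandberg determined how the local and global error variances grow with network size, by solving a Lyapunov equation at each spatial frequency and analyzing the solution. We give a self-contained proof that does without this solution. It rests on the observation that one linear combination of the states has a drift proportional to the position alone. With the virial identity and an energy balance, this places the variance of each mode between two bounds of the same order. The scalings follow in every dimension for local, symmetric, stabilizing feedback with nondegenerate Fourier symbols, uniformly in the noise level and over any bounded range of the gain scale. Neither nondegeneracy nor the bound on the gains can be omitted. We also prove that, for a fixed plant and a fixed positive noise level, no stabilizing, symmetric, spatially invariant tuning of the integral controller beats static feedback by more than a constant factor.

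## 1. Introduction

A controller that works well on a small network may fail to hold a large one together. A standard test is to drive every node with independent noise and ask whether the variance per node stays bounded as nodes are added.

Bamieh et al. [1] showed that static local feedback without absolute position measurements fails this test, for the global error, on lattices of low dimension. Distributed integral control passes it when exact absolute velocities are available, since integrated velocity can stand in for position [2, 3]. Measurement noise removes this advantage. This was shown for power losses by Flamme et al. [4], and for local and global errors in all dimensions by Tegling and Sandberg [5], whose theorem is our subject.

The proof in [5] has three steps. The system is diagonalized, a $3\times3$ Lyapunov equation is solved in closed form, and the resulting nested rational expressions are estimated and summed using lemmas from [3]. The results of [2, 4] also rest on closed forms. Such expressions can alternatively be obtained from general formulas for low-order $\mathcal H_2$ norms [6, Lemma 2].

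We show that no closed form is needed. A change of variable expresses the position variance of a mode as an explicit term plus a multiple of the velocity variance. Discarding the velocity variance gives the lower bound, and an energy balance gives the upper bound. This one estimate, Proposition 2, replaces the Lyapunov solution and its analysis [5, Proposition 5 and Corollaries 6–7]. It treats the disturbance and the measurement noise together.

The diagonalization and the lattice sums follow [1, 3], and are proved here in a few lines. The other tools are classical. The virial identity goes back to Clausius [7], our energy is the usual storage function for distributed integral control (see e.g. [8]), and moment identities have long been used to build Lyapunov functions for third-order equations [9]. The contribution is the choice of variable and the two-sided estimate it yields.

Section 2 sets up the problem and Section 3 states the main result, which is proved in Section 4. Section 5 treats re-tuning of the controller. Examples follow in Section 6 and a discussion in Section 7.

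## 2. Problem setup

### 2.1. Definitions

The network is the torus $\mathbb Z_L^d$, with $N=L^d$ nodes. We write $u\lesssim v$ if $u\le Cv$, and $u\sim v$ if $u\lesssim v\lesssim u$. The constant $C$ never depends on $N$ or on the spatial frequency. Its dependence on other parameters is specified in Section 3.

### 2.2. System dynamics and distributed integral control

Each node has a position $x_k$, a velocity $v_k$ and an integral state $z_k$. The closed loop is [5, Eq. (11)]:

$$
\dot x=v,\qquad \dot v=Fx+Gv+z+w,\qquad \dot z=Az-c\,(v+\varepsilon\eta). \tag{1}
$$

Here $c>0$ is the integral gain and $\varepsilon\ge0$ is the level of measurement noise. All components of $w$ and $\eta$ are independent white noises of unit intensity. *Static feedback* means that the state $z$ is removed.

The operators are convolutions, for example $(Fx)_k=\sum_lF_{k-l}x_l$. The first four assumptions are those of [5].

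**Assumption 1** (Relative measurements). $\sum_kF_k=\sum_kA_k=0$.

**Assumption 2** (Locality). The arrays $F_k,G_k,A_k$ do not depend on $L$ and vanish for $|k|_\infty>q$. We take $L>2q\geq 2$.

**Assumption 3** (Reflection symmetry). The arrays are even in $k$.

**Assumption 4** (Coordinate decoupling). The arrays act as scalars on the $d$ coordinates of each state.

By Assumption 4, the system consists of $d$ independent copies of one with scalar states. We consider one copy, which divides all variances by $d$.

For $\theta\in[-\pi,\pi]^d$, define the symbol

$$
f(\theta)=-\sum_kF_k\cos(k\cdot\theta),
$$

and define $g(\theta)$ and $a(\theta)$ from $G$ and $A$ in the same way. The sign is opposite to that in [5].

**Assumption 5** (Admissibility). The symbol $g$ is positive. The symbols $f$ and $a$ are positive for $\theta\ne0$ and have nonsingular Hessians at $\theta=0$.

This is equivalent to the symbol estimates that [5, Lemma 4] uses for admissible operators. It allows gains of either sign. It holds in particular for nonnegative neighbor gains, if $g(0)>0$ and the supports of $F$ and $A$ each generate $\mathbb Z^d$. Indeed, $f(\theta)=\sum_kF_k(1-\cos k\cdot\theta)$ then vanishes only at $0$, and its Hessian $\sum_kF_kkk^T$ is positive definite. The same applies to $a$, and $g\ge g(0)$.

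## 3. Performance of noisy distributed integral control

The *global error* and the *local error* are, respectively,

$$
y_k=x_k-\frac1N\sum_lx_l,\qquad y_k=x_k-x_{k-e_1},
$$

where $e_1$ is the first lattice direction. Using another direction, or summing over all directions, affects only constants. For either error, the *per-site variance* is

$$
V_N=\frac1N\lim_{t\to\infty}\sum_k\mathbb E\,y_k(t)^2 .
$$

The gain scale is $\beta=\max_k\max\{|F_k|,|G_k|\}$. In Sections 3 and 4, constants may depend on $d$, $c$, $A$ and the normalized arrays $F/\beta$, $G/\beta$. They do not depend on $\varepsilon$ or $\beta$.

**Result 1** (Performance scalings with noise; [5, Result 2]). *Let Assumptions 1–5 hold and fix $\bar\beta<\infty$. For all $L>2q$, $\varepsilon\ge0$ and $0<\beta\le\bar\beta$, the variance $V_N$ of (1) scales as in Table 1. The upper bounds hold for all $\beta>0$. The constants in the lower bounds may depend on $\bar\beta$.*

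**Table 1.** Scaling of $V_N$. The noiseless case is $\varepsilon=0$.

| Dimension | Local error | Global error |
|---|---|---|
| $d=1$ | $(1+\varepsilon^2N)/\beta$ | $(1+\varepsilon^2N^3)/\beta$ |
| $d=2$ | $(1+\varepsilon^2\log N)/\beta$ | $(1+\varepsilon^2N)/\beta$ |
| $d=3$ | $(1+\varepsilon^2)/\beta$ | $(1+\varepsilon^2N^{1/3})/\beta$ |
| $d=4$ | $(1+\varepsilon^2)/\beta$ | $(1+\varepsilon^2\log N)/\beta$ |
| $d\ge5$ | $(1+\varepsilon^2)/\beta$ | $(1+\varepsilon^2)/\beta$ |

**Remark 1.** The statement in [5] does not list Assumption 5 or the bound $\bar\beta$. Section 6.2 shows that it is false if either is omitted. Every fixed controller covered by the proof in [5] is covered here, and (9) below gives an estimate that is uniform over all $\beta>0$.

## 4. Modal variances and asymptotic scalings

### 4.1. Diagonalization

Let $\Theta$ be the set of nonzero frequencies $\theta=2\pi n/L$, where $n\in\mathbb Z^d$ and $-L/2<n_i\le L/2$. The vectors $N^{-1/2}(\cos k\cdot\theta+\sin k\cdot\theta)_k$, for $\theta\in\Theta\cup\{0\}$, form a real orthonormal eigenbasis of every even convolution. In this basis the noises remain independent and white. We reuse the state names for a single mode and suppress $\theta$. Then (1) becomes

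$$
\dot x=v,\qquad \dot v=z-fx-gv+w,\qquad \dot z=-az-cv-c\varepsilon\eta. \tag{2}
$$

Put $\kappa=c+f+ag$. The characteristic polynomial of (2) is $s^3+(a+g)s^2+\kappa s+af$. For $a,c,f,g>0$ it is Hurwitz, because $(a+g)\kappa>af$.

Let $\langle\cdot\rangle$ denote the steady-state expectation, and let $p(\theta)=\langle x^2\rangle$. Neither error depends on the mode $\theta=0$, so Parseval's identity gives

$$
V_N=\frac1N\sum_{\theta\in\Theta}\ell(\theta)\,p(\theta), \tag{3}
$$

with $\ell=1$ for the global error and $\ell=2(1-\cos\theta_1)$ for the local error.

### 4.2. Bounding the variance of a mode

In steady state, every product of linear functions of the state has constant mean. Suppose that two such functions satisfy $\dot\xi_i=b_i+\sigma_iw+\tau_i\eta$ for $i=1,2$, where the drifts $b_i$ are linear in the state. Itô's product rule then gives the *balance of $\xi_1\xi_2$*:

$$
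\langle\xi_1b_2\rangle+\langle\xi_2b_1\rangle+\sigma_1\sigma_2+\tau_1\tau_2=0 .
$$

**Proposition 2.** *For any $a,c,f,g>0$ and $\varepsilon\ge0$, the system (2) satisfies*

$$
\frac{a^2+c^2\varepsilon^2}{2af}\;\le\;\kappa\,p\;\le\;\frac{a^2+c^2\varepsilon^2}{2af}+\frac{1+c\varepsilon^2}{2g}. \tag{4}
$$

*Proof.* The drift of $z+cx$ is $-az$, and the drift of $v+gx$ is $z-fx$. We cancel $z$ by setting

$$
m=(z+cx)+a\,(v+gx),\qquad\text{so that}\qquad \dot m=-af\,x+a\,w-c\varepsilon\,\eta .
$$

The balances of $x^2$, of $xv$ (the virial identity) and of $m^2$ read

$$
\langle xv\rangle=0,\qquad \langle xz\rangle=fp-\langle v^2\rangle,\qquad 2af\langle xm\rangle=a^2+c^2\varepsilon^2. \tag{5}
$$

By the first two, $\langle xm\rangle=\langle xz\rangle+(c+ag)p=\kappa p-\langle v^2\rangle$. The third therefore says that

$$
\kappa\,p=\frac{a^2+c^2\varepsilon^2}{2af}+\langle v^2\rangle. \tag{6}
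$$

This proves the lower bound. In the balance of the energy $\frac12(fx^2+v^2+z^2/c)$, the cross terms cancel and leave

$$
g\langle v^2\rangle+\frac ac\langle z^2\rangle=\frac{1+c\varepsilon^2}{2}. \tag{7}
$$

Hence $\langle v^2\rangle\le(1+c\varepsilon^2)/(2g)$, which proves the upper bound. ∎

For $\varepsilon=0$, the upper bound and $\kappa\ge c$ give the bound that [2, Corollary 4.2] derives from a closed form.

### 4.3. Proof of Result 1

*Size of a mode.* The symbols $f/\beta$ and $a$ have a minimum equal to zero at $\theta=0$, so their nonsingular Hessians are positive definite. Taylor's formula near $0$, and positivity and compactness elsewhere, give

$$
f\sim\beta|\theta|^2,\qquad a\sim|\theta|^2,\qquad g\sim\beta. \tag{8}
$$

Thus $\kappa\sim1+\beta|\theta|^2$, and the left side of (4) is $\sim(1+\varepsilon^2|\theta|^{-4})/\beta$. The extra term on the right is $\sim(1+\varepsilon^2)/\beta$. This is of no larger order, since $|\theta|$ is bounded. Consequently, for all $\beta>0$,

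$$
p(\theta)\sim\frac{1+\varepsilon^2|\theta|^{-4}}{\beta\,(1+\beta|\theta|^2)}. \tag{9}
$$

The factor $1+\beta|\theta|^2$ is at least $1$, and it is bounded when $\beta\le\bar\beta$. We may therefore drop it, in the upper bound for all $\beta$ and in the lower bound for $\beta\le\bar\beta$.

*Summation.* Let $S_r=N^{-1}\sum_{\theta\in\Theta}|\theta|^{-r}$. For $1\le j\le L/2$, the number of wavenumbers with $|n|_\infty=j$ lies between $j^{d-1}$ and $2d(3j)^{d-1}$. Each of them has $|\theta|\sim j/L$. Hence, for fixed $r$,

$$
S_r\sim L^{r-d}\sum_{1\le j\le L/2}j^{d-1-r}\sim
\begin{cases}L^{r-d}&d<r,\\ \log L&d=r,\\ 1&d>r.\end{cases} \tag{10}
$$

The local weight satisfies $\ell\sim\theta_1^2$. Since $\Theta$ is invariant under permutations of the coordinates, $\theta_1^2$ can be replaced by $|\theta|^2/d$ when summed against a function of $|\theta|$. Now (3) and (9) give

$$
V_N^{\rm local}\sim\frac{S_{-2}+\varepsilon^2S_2}{\beta},\qquad V_N^{\rm global}\sim\frac{S_0+\varepsilon^2S_4}{\beta}.
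$$

By (10) and $L=N^{1/d}$, this is Table 1. ∎

**Remark 2.** For bounded $\beta$, the proof uses only $\beta\lesssim g\lesssim1$. Table 1 therefore also holds if $G$ is kept fixed and $\beta\le\bar\beta$ scales $F$ alone.

## 5. Improving the scalability of integral control

We now fix $F$, $G$ and $\varepsilon>0$, and let $c$ and $A$ vary freely with $N$. The benchmark is the variance $V_N^0$ under static feedback. Without $z$, the virial and energy balances are $fp=\langle v^2\rangle$ and $2g\langle v^2\rangle=1$. The modal variance is then

$$
p_0=\frac1{2fg}.
$$

By (3) and (8), $V_N^0\sim1$ for the local error and $V_N^0\sim S_2$ for the global error, as found in [1].

The next proposition is a quantitative form of [5, Proposition 8]. The subscripts min and max refer to extrema over $\Theta$.

**Proposition 3** (Best-achievable scaling). *Let $F$ and $G$ satisfy Assumptions 1–5, and let $\varepsilon>0$. Let $c>0$, and let $A$ be any even convolution, local or not, for which all modes in $\Theta$ are asymptotically stable. Then, for both errors,*

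$$
\frac{2\varepsilon g_{\min}}{1+2\varepsilon g_{\min}}\;\le\;\frac{V_N}{V_N^0}\;\le\;1+\varepsilon^2g_{\max}\frac{c}{a_{\min}} .
$$

*The best-achievable scaling in $N$ is thus that of static feedback. It is attained whenever $c/a_{\min}$ stays bounded.*

*Proof.* Stability forces $af>0$, so $a>0$ on $\Theta$. Put $\mu=\langle xz\rangle$. The balances of $xz$ and $v^2$ give $\langle vz\rangle=a\mu$ and $g\langle v^2\rangle=\frac12+\langle vz\rangle$. Combining these with (5), we obtain

$$
p=p_0+\frac{a+g}{fg}\,\mu,\qquad p=p_1-\frac{\mu}{c+ag},\qquad\text{where}\quad p_1=\frac{a^2+c^2\varepsilon^2}{2af(c+ag)} .
$$

Whatever the sign of $\mu$, the variance $p$ lies between $p_0$ and $p_1$. With $\rho=c/a$,

$$
\frac{p_1}{p_0}=\frac{g\,(1+\varepsilon^2\rho^2)}{g+\rho}.
$$

This ratio is at most $1+\varepsilon^2g\rho$. Since $2\varepsilon\rho\le1+\varepsilon^2\rho^2$, it is at least $2\varepsilon g/(1+2\varepsilon g)$. The number $1$ satisfies both bounds too, and hence so does $p/p_0$. Summing in (3) completes the proof. ∎

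A related sufficient condition, for proportional Laplacians, was derived from the closed form in [4, Proposition 4.2].

For a fixed admissible $A$, (8) gives $a_{\min}\sim L^{-2}$. Proposition 3 then shows that each of the three re-tunings proposed in [5] suffices:

1. Decrease the integral gain, so that $c\lesssim L^{-2}$.
2. Keep $c$ fixed and multiply $A$ by $L^2$.
3. Keep $c$ fixed and widen the averaging window to $q_A\sim L^{2/3}$, with gains as in the following lemma.

**Lemma 4.** *Let $A$ be even, with $\sum_kA_k=0$ and $A_k\ge0$ for $k\ne0$. Suppose that $A_{je_i}\ge\alpha>0$ for all lattice directions $e_i$ and all $1\le j\le q_A$, where $q_A<L/2$. Then*

$$
a_{\min}\ge\alpha\min\Big\{\frac{16\,q_A^3}{3L^2},\ \frac16\Big\}.
$$

*Proof.* See the Appendix. ∎

Finally, a centralized integrator that sends the same input to every node acts only on the mode $\theta=0$. It gives $V_N=V_N^0$ exactly.

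## 6. Examples

### 6.1. The ring

Let $d=1$ and $\lambda=2(1-\cos\theta)$. Take nearest-neighbor feedback, with $f=f_+\lambda$, $a=a_+\lambda$ and constant $g$, and keep all parameters fixed. The two sides of (4) differ by $O(1)$, and $\kappa=c+O(\theta^2)$. Therefore

$$
p=\frac{c\,\varepsilon^2}{2f_+a_+\theta^4}+O(\theta^{-2}).
$$

Using $\sum_{n\ge1} n^{-2}=\pi^2/6$ and $\sum_{n\ge1} n^{-4}=\pi^4/90$ in (3), we find

$$
V_N^{\rm local}=\frac{c\,\varepsilon^2N}{24f_+a_+}+O(1),\qquad V_N^{\rm global}=\frac{c\,\varepsilon^2N^3}{1440f_+a_+}+O(N).
$$

Here the estimate (4) determines even the leading constants.

### 6.2. The two restrictions in Result 1

*Nondegeneracy.* On the ring, take $c=g=1$, $a=\lambda$ and $f=\lambda^2$. The latter corresponds to $F_0=-6$, $F_{\pm1}=4$ and $F_{\pm2}=-1$. Assumptions 1–4 hold and all nonzero modes are stable, but $f''(0)=0$. By (4), $p\gtrsim\varepsilon^2|\theta|^{-6}$. Hence $V_N^{\rm global}\gtrsim\varepsilon^2N^5$, which exceeds the entry in Table 1 for $\varepsilon>0$.

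*Bounded gains.* For $\varepsilon=0$, (9) gives $|\theta|^2p\lesssim\beta^{-2}$. Hence $V_N^{\rm local}\lesssim\beta^{-2}$ for every $N$, and no lower bound of order $1/\beta$ can hold uniformly as $\beta\to\infty$.

## 7. Discussion

### 7.1. The origin of the exponents

Table 1 can be read from the equation $\dot m=-af\,x+aw-c\varepsilon\eta$. The restoring coefficient $af$ is of order $|\theta|^4$. The disturbance enters with intensity $a^2$, which is of the same order, so its contribution is bounded. The measurement noise enters with intensity $c^2\varepsilon^2$ at every frequency, so its contribution is of order $|\theta|^{-4}$.

### 7.2. Network heterogeneity

Proposition 2 makes no use of the lattice. It applies mode by mode on any graph for which $F$, $G$ and $A$ are commuting symmetric matrices, to each mode with $f,g,a>0$. The identity $\dot m=-AFx-Aw-c\varepsilon\eta$, with $m=z+cx-A(v-Gx)$, holds even without commutativity. The rest of our proof does use commutativity, and we make no claim about the scalings in its absence.

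## Appendix: Proof of Lemma 4

We extend the calculation of [5, Lemma 9] from the lowest frequency to all of $\Theta$. Given $\theta\in\Theta$, choose $i$ with $t=|\theta_i|\in[2\pi/L,\pi]$, and let $J=\min\{q_A,\lfloor\pi/t\rfloor\}$. Since $1-\cos s\ge2s^2/\pi^2$ for $|s|\le\pi$,

$$
a(\theta)\ge2\alpha\sum_{j=1}^J(1-\cos jt)\ge\frac{4\alpha\,t^2J^3}{3\pi^2}.
$$

If $J=q_A$, this is at least $16\alpha q_A^3/(3L^2)$. Otherwise $J\ge\pi/(2t)$, and it is at least $\alpha\pi/(6t)\ge\alpha/6$. ∎

## References

Statement numbers refer to the arXiv versions.

[1] B. Bamieh, M. R. Jovanović, P. Mitra, S. Patterson, Coherence in large-scale networks: Dimension-dependent limitations of local feedback, *IEEE Trans. Autom. Control* 57 (2012) 2235–2249.

[2] E. Tegling, H. Sandberg, On the coherence of large-scale networks with distributed PI and PD control, arXiv:1703.03691 (2017).

[3] E. Tegling, P. Mitra, H. Sandberg, B. Bamieh, On fundamental limitations of dynamic feedback control in regular large-scale networks, arXiv:1710.02880 (2017).

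[4] H. Flamme, E. Tegling, H. Sandberg, Performance limitations of distributed integral control in power networks under noisy measurements, arXiv:1709.08893 (2017).

[5] E. Tegling, H. Sandberg, Noise-induced limitations to the scalability of distributed integral control, arXiv:1802.03187 (2018).

[6] Y. Jiang, R. Pates, E. Mallada, Dynamic droop control in low-inertia power systems, arXiv:1908.10983 (2019).

[7] R. Clausius, On a mechanical theorem applicable to heat, *Philos. Mag.* 40 (1870) 122–127.

[8] S. Trip, M. Bürger, C. De Persis, An internal model approach to (optimal) frequency regulation in power grids with time-varying voltages, *Automatica* 64 (2016) 240–253.

[9] R. J. Charron, Lyapunov stability via differential moments, *Quart. Appl. Math.* 49 (1991) 447–452.
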